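\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}_{<}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\s}{\,|\,}
\newcommand{\last}{\operatorname{last}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{lem}{Lemma}[prop]
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\title{Paretian Belief Fusion without Independence:\\ Priority, Conflict, or Pedigree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which operators can be used to fuse belief states in stages. Belief
states are modular, transitive relations over $n\ge3$ worlds. Suppose that an
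operator is associative, obeys a strong Pareto principle, and asserts only
the transitive consequences of the input opinions it keeps. We prove that it
either gives lexicographic priority to a fixed argument on all conflict-free
inputs, or is the transitive closure of the union on all inputs. No
independence, neutrality or anonymity is assumed. For total pre-orders this
is an Arrow theorem, under strong Pareto, in which associativity replaces
independence. It also shows that the equal-rank operator of Maynard-Reid II
and Lehmann is the only commutative solution. Under the weak Pareto
principle, no neutral, commutative, associative operator on total pre-orders
exists for $n\ge4$, although one exists for $n=3$. Finally, we let agents
exchange arbitrary summaries. Over all anonymous, neutral rules that keep
unopposed opinions strict, the smallest summary of $k\ge n$ sources that can
be fused with any number of further sources has
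$\Theta(\min\{n^2,n\log k\})$ bits.
\end{abstract}

\section{Introduction}

This paper concerns agents that pool their beliefs in stages, each passing on
one belief state in place of the reports it has received. Maynard-Reid II and
Lehmann~\cite{ML00} proposed for this purpose belief states that can record
conflicts. They combine equally credible sources by taking the transitive
closure of the union of their opinions, and they let less credible sources
break the ties of more credible ones. With equal ranks, agents can fuse their
belief states directly and in any order. With unequal ranks, they attach a
\emph{pedigree} to each opinion. These constructions raise three questions:
(1) Which other operators can be iterated without a pedigree? (2) Could a
weaker respect for unanimity make conflicts unnecessary? (3) If a pedigree is
allowed, how large must it be, however the aggregation rule is designed?

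The first question might be expected to have many answers. Without Arrow's
condition of independence of irrelevant alternatives (IIA), an operator may
settle a disagreement over two worlds by looking at their positions, at their
names, or at anything else in its inputs. Our main result is that
associativity removes this freedom. Assume that there are at least three
worlds, that unopposed opinions are kept, and that nothing is asserted beyond
the consequences of the opinions kept. Then the first argument wins every
disagreement between conflict-free states, or the second does, or every
disagreement is recorded as a conflict. The two constructions of~\cite{ML00}
are in this sense the only ones. It follows that, with three or more sources,
their equal-rank operator is the only such aggregation method that can be
computed in every grouping without a pedigree. This remains true if each agent
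knows which sources stand behind each report.

The second question arises because transitive closure can draw a unanimous
opinion into a conflict. One might prefer to keep ordinary total pre-orders
and to protect only those strict opinions that all sources share. We show that,
on four or more worlds, no commutative and associative operator that treats
the worlds alike can do even this.

The third question bears on voting, which is proposed as future work
in~\cite{ML00} and taken up in the journal version~\cite{ML03}. Consider rules
that treat sources alike, treat worlds alike, and never put an unopposed
opinion in conflict. One such rule can be run by adding up Borda scores.
Another can be run by remembering which opinions are still unopposed. We prove
that, when the number of sources yet to report is unbounded, no rule of this
kind improves on the better of these two by more than a constant factor in
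space.

After fixing notation and reviewing earlier work, we classify fusion operators
in Section~\ref{sec-fusion}, treat the weak Pareto principle in
Section~\ref{sec-weak}, and bound pedigrees in Section~\ref{sec-ped}. The
proofs are in Appendix~\ref{sec-proofs}.

\section{Preliminaries}

Let $\W$ be a finite set of $n$ worlds. We write $A^c$ for $\W\setminus A$ and
$R^+$ for the transitive closure of a relation $R$. Logarithms are to base $2$.

\begin{defn}
A \emph{belief state} is a relation $P$ over $\W$, also written $\prec_P$,
that is transitive and \emph{modular}: if $x\prec_P y$, then for every $z$
either $x\prec_P z$ or $z\prec_P y$. Its pairs are its \emph{opinions}. The set
of belief states is $\B$, and $\T$ is the set of irreflexive, or
\emph{conflict-free}, ones.
\end{defn}

An opinion $x\prec_P y$ is a reason to find $x$ more likely than $y$. We write
$x\sim_P y$, and call $P$ \emph{agnostic} on the pair, if neither
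$x\prec_P y$ nor $y\prec_P x$. If both hold, the worlds are in
\emph{conflict}. We write $x\preceq_P y$ if $x\prec_P y$ or $x\sim_P y$.

\begin{prop}\label{prop-rep}
\cite{ML00} A relation is a belief state iff $\W$ has an ordered partition into
\emph{blocks} such that, between different blocks, the relation holds exactly
from earlier to later, and inside each block it holds of all pairs or of none.
\end{prop}

Thus $\T$ consists of the strict versions of total pre-orders. We display a
state by listing its blocks, bracketing those inside which all pairs are
related. In such lists juxtaposition means union and empty blocks are ignored.
For instance, $[ab]\s c$ has $a$ and $b$ in conflict and both more likely than
$c$. The empty relation is $O$, and $\W\times\W$ is $\top$.

\begin{defn}
The \emph{refinement} of $P$ by $Q$ and the \emph{join} of $P$ and $Q$ are
\[
P\circ Q=P\cup\{(x,y)\in Q: x\sim_P y\},\qquad P\vee Q=(P\cup Q)^+.
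\]
\end{defn}

These are the two-source cases of the strictly-ranked and equal-ranked
operators $AGRRf$ and $AGRUn$ of~\cite{ML00}, where they are shown to yield
belief states. Both are associative, and $\T$ is closed under $\circ$.
Refinement is also known as lexicographic revision~\cite{Nayak94} and, in
combinatorics, as the Tits product of ordered partitions~\cite{Tits74}.

An aggregation operator is \emph{neutral} if applying a permutation of $\W$ to
all its inputs applies the same permutation to its output.

\section{Iterated Aggregation in Social Choice}

Arrow's theorem~\cite{Arrow63} derives a dictator from IIA and the Pareto
principle. Independence also underlies the characterization of priority
operators by Andr\'eka, Ryan and Schobbens~\cite{ARS02} and the impossibility
theorems for graph aggregation~\cite{EG17} and belief merging~\cite{MP17}.
Campbell and Kelly~\cite{CK07} show that even a very weak independence
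condition is restrictive. In~\cite{ML00,ML03}, modified forms of Arrow's
conditions are verified for a given operator. We go in the other direction,
from the requirement of iteration to the operator.

Aggregation in stages has its own literature. Chambers~\cite{Chambers08}
studies voting rules whose winner is unaffected by a division of the voters
into districts. Mori~\cite{Mori26} proves impossibility theorems of this type
for preferences over lotteries, one of them under the strong Pareto principle.
The negative half of our Proposition~\ref{prop-scheme} is in the same spirit.
Thapa et al.~\cite{TDBS26} derive linear pooling of weighted probability
densities from associativity and commutativity, within a class of continuous
mixing rules. Our states are finite rankings with no mixtures or weights, and
our main result does not assume commutativity.

In belief change, the TeamQueue aggregators of Booth and
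Chandler~\cite{BC19,CB25} are a large family of operators on total pre-orders
that satisfy the weak Pareto principle. Section~\ref{sec-weak} applies to them.
Finally, the space needed to summarize part of an electorate is known as
compilation complexity~\cite{CLMR09,XC10}. It has been determined for many
particular rules. The lower bound of Section~\ref{sec-ped} instead holds for
every rule in an axiomatically defined class.

\section{Fusion without pedigrees}\label{sec-fusion}

\subsection{Two conditions}

Throughout this section $\D$ is either $\T$ or $\B$.

\begin{defn}\label{def-axioms}
Let $f:\D^m\to\D$, and write $R=f(P_1,\dots,P_m)$.
\begin{enumerate}
\item $f$ is \emph{Paretian} if, whenever $x\preceq_{P_i}y$ for all $i$, we
have $x\preceq_R y$, and if in addition $x\prec_{P_i}y$ for some $i$, we have
$x\prec_R y$. The case $x=y$ is included.
\item $f$ is \emph{grounded} if $R$ is always the transitive closure of some
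subset of $P_1\cup\dots\cup P_m$.
\end{enumerate}
\end{defn}

For $\D=\T$, the first condition is the usual strong Pareto principle,
including Pareto indifference. It then implies the second: if $x\prec_R y$,
then $y\preceq_R x$ fails, so $y\preceq_{P_i}x$ fails for some $i$, and hence
$x\prec_{P_i}y$.

For $\D=\B$, the first condition keeps unopposed opinions but, as
in~\cite{ML00}, allows them to become part of a conflict. The second says that
the operator selects some of the opinions offered and draws their
consequences. It puts no restriction on how the selection is made. Refinement
and join satisfy both conditions. So does the general rank-based operator $AGR$
of~\cite{ML00}, for every ranking of the sources.

\begin{exmp}
A fault has three possible causes $a,b,c$. One engineer reports $P=a\s bc$ and
another $Q=b\s ac$. Then $P\circ Q=a\s b\s c$, $Q\circ P=b\s a\s c$ and
$P\vee Q=[ab]\s c$. It is tempting to declare a tie instead, $P*Q=ab\s c$. But
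a Paretian, grounded operator that does so has $(P*P)*Q=ab\s c$ and
$P*(P*Q)=a\s b\s c$.
\end{exmp}

\subsection{The classification}

The example excludes only one way of settling one disagreement. It leaves open
that an operator might favor the first argument in some disagreements, favor a
particular world in others, and declare a conflict in the rest. Our main result
excludes all such mixtures.

\begin{prop}\label{prop-main}
Let $n\ge3$, and let $*:\D\times\D\to\D$ be associative, Paretian and grounded.
Then exactly one of the following holds:
\begin{enumerate}
\item $P*Q=P\circ Q$ for all $P,Q\in\T$.
\item $P*Q=Q\circ P$ for all $P,Q\in\T$.
\item $\D=\B$, and $P*Q=P\vee Q$ for all $P,Q\in\B$.
\end{enumerate}
\end{prop}

Two special cases deserve mention. \emph{On total pre-orders over three or more
alternatives, associativity and the strong Pareto principle alone force a
lexicographic dictatorship.} Here IIA and neutrality are conclusions.
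Secondly, \emph{for $n\ge3$ the join is the only commutative, associative,
Paretian and grounded operator on $\B$.}

The proof starts from states with two blocks. A partition of $\W$ into three
sets gives six of them, arranged in a hexagon. Associativity carries the way
one opposite pair is settled around the hexagon, and then from one hexagon to
the next. The rest of the operator is recovered by factoring belief states into
simple pieces.

\subsection{Named sources}

Using a single binary operator may seem too rigid. An agent often knows which
sources a report summarizes, and could weigh reports by the number or the
credibility of these sources. This turns out not to help.

\begin{defn}
A \emph{scheme} for a finite set $\Src$ of sources consists of a Paretian,
grounded operator $f_S:\D^S\to\D$ for each non-empty $S\subseteq\Src$. It is
\emph{pedigree-free} if, for all disjoint non-empty $S,T\subseteq\Src$, there
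is a map $*_{S,T}:\D\times\D\to\D$ such that
\[
f_{S\cup T}(p,q)=f_S(p)*_{S,T}f_T(q)\qquad\text{for all }p\in\D^S,\ q\in\D^T.
\]
\end{defn}

\begin{prop}\label{prop-scheme}
Let $n\ge3$ and $|\Src|\ge3$. There is no pedigree-free scheme on $\T$. There
is exactly one on $\B$, namely
$f_S\big((P_i)_{i\in S}\big)=\big(\bigcup_{i\in S}P_i\big)^+$.
\end{prop}

It is observed in~\cite{ML00} that $AGR$ can do without pedigrees when ranks
are equal, but not in general. Proposition~\ref{prop-scheme} shows that no
other Paretian, grounded method can do without them either.

\subsection{Discussion}

Each hypothesis of Proposition~\ref{prop-main} is needed. The projection
$P*Q=P$ is associative and grounded. The constant operator $\top$ is
associative and Paretian. The Borda rule on $\T$ is Paretian and grounded. For
$n=2$, we get a further associative Paretian operator on $\T$ by letting
$a\s b$ prevail over $b\s a$ in either order.

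The restriction to conflict-free inputs in cases 1 and 2 is also needed. The
set $\B\setminus\{\top\}$ is closed under $\circ$, so we may change $\circ$ by
making $\top$ absorbing, and all three hypotheses still hold. In these two
cases, however, conflict-free sources never give rise to any other kind of
input.

\section{The weak Pareto principle}\label{sec-weak}

Call an operator $*$ on $\T$ \emph{weakly Paretian} if $P\cap Q\subseteq P*Q$
for all $P,Q$. This is the form of the principle that Arrow used, and it admits
more associative operators.

\begin{exmp}\label{ex-weak}
Fix an enumeration of $\T$ and let $P*Q$ be whichever argument comes later.
This operator is weakly Paretian, associative and commutative, but not neutral.

Alternatively, let $L$ be the union of the last blocks of $P$ and $Q$. Let
$P*Q$ order $L^c$ as $P$ does and have $L$ as its last block. This operator is
weakly Paretian, associative and neutral. It has no dictator, since
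$(a\s b\s c)*(c\s b\s a)=b\s ac$. For $n\ge4$ it is not commutative.
\end{exmp}

One of these two defects is unavoidable.

\begin{prop}\label{prop-weak}
For $n\ge4$, no operator on $\T$ is weakly Paretian, neutral, commutative and
associative. For $n=3$ such an operator exists.
\end{prop}

Two propositional variables already give four worlds. From that size on, no
neutral and commutative TeamQueue aggregator is associative, and neither is any
other neutral, commutative method that preserves shared strict opinions.

\section{Fusion with pedigrees}\label{sec-ped}

Suppose we insist on treating sources equally and on keeping unopposed opinions
out of conflict. We now let agents send any information they like, and ask how
much is needed.

A \emph{profile} is a finite multiset of conflict-free states, and $u+v$ is the
sum of two profiles. A \emph{rule} maps profiles to $\B$ and the empty profile
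to $O$. Anonymity is built into this definition.

\begin{defn}
A rule $f$ is \emph{fair} if it is neutral and has the following property. If
$x\preceq_P y$ for all $P$ in $u$ and $x\prec_P y$ for some $P$ in $u$, then
$f(u)$ contains $(x,y)$ and does not contain $(y,x)$.
\end{defn}

\begin{defn}
A \emph{summary} for $f$ is a map $\gamma$ on profiles such that
$\gamma(u)=\gamma(v)$ implies $f(u+w)=f(v+w)$ for every profile $w$, of any
size. Its \emph{size for $k$ sources} is the logarithm of the number of values
it takes on profiles with at most $k$ members. Let $b(n,k)$ be the least such
size, over all fair rules and all their summaries.
\end{defn}

Any kind of pedigreed belief state that supports exact fusion is a summary.
The count includes both the belief state and its pedigree.

\begin{exmp}\label{ex-upper}
The Borda score of $x$ is the sum, over all $P$ in the profile, of
$|\{z:z\prec_P x\}|$. Ordering the worlds by increasing score is a fair rule.
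The vector of scores is a summary, and agents fuse by addition.

The \emph{unanimity pre-order} $\preceq_u$ is the intersection of the relations
$\preceq_P$ for $P$ in $u$. Ordering the worlds by increasing
$|\{z:z\preceq_u x\}|$ is also a fair rule. The pre-order is a summary, and
agents fuse by intersection.
\end{exmp}

\begin{prop}\label{prop-ped}
For $n\ge5$ and $k\ge n$,
\[
\min\Big\{\frac{n^2}{4}-O(n\log n),\ (n-1)\log\frac kn\Big\}
\ \le\ b(n,k)\ \le\
\min\Big\{\frac{n^2}{4}+O(n\log n),\ n\log (nk)\Big\}.
\]
Moreover, $b(n,k)=\Theta(\min\{n^2,n\log k\})$ in this range. All implied
constants are absolute.
\end{prop}

In particular, $b(n,k)=(1+o(1))\min\{n^2/4,\ n\log k\}$ when $n\to\infty$ and
$\log k/\log n\to\infty$. The proof shows that, on a suitable family of
profiles, every fair rule must either keep $n-1$ independent counts or remember
the whole unanimity pre-order.

A belief state occupies $O(n\log n)$ bits, and the join never needs more,
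however many sources there are. A fair rule whose summaries have a fixed size
needs about $n^2/4$ bits. This gap measures what is gained by tolerating
conflicts.

\section{Conclusion}

On three or more worlds, associative, Paretian and grounded fusion of
conflict-free states must use either priority or conflict. If it is also
commutative, it must be the join. Fair rules escape this choice only by
carrying a pedigree, and we have found the least possible size of their
summaries up to a constant factor.

Two questions remain. We do not know whether Proposition~\ref{prop-ped} holds
without neutrality. We have also not classified the neutral, associative,
weakly Paretian operators, which by Example~\ref{ex-weak} include
non-dictatorial ones.

\appendix

\section{Proofs}\label{sec-proofs}

Proposition~\ref{prop-rep} is proved in~\cite{ML00}.
\setcounter{prop}{1}

\begin{prop}
Let $n\ge3$, and let $*:\D\times\D\to\D$ be associative, Paretian and grounded.
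Then exactly one of the following holds: (1) $P*Q=P\circ Q$ on $\T$;
(2) $P*Q=Q\circ P$ on $\T$; (3) $\D=\B$ and $P*Q=P\vee Q$ on $\B$.
\end{prop}

\noindent\textbf{Proof:}
We write $PQ$ for $P*Q$. The \emph{opposite} operator $(P,Q)\mapsto QP$
satisfies the same hypotheses. Call a world $x$ \emph{marked} in $P$ if
$x\prec_P x$. By the Pareto condition with $x=y$, a world marked in one factor
of a product is marked in the product.

Call $P$ and $Q$ \emph{compatible} if $x\prec_P y$ implies $x\preceq_Q y$, and
$x\prec_Q y$ implies $x\preceq_P y$.

\begin{lem}\label{lem-compat}
A product of pairwise compatible states is their union. For two factors this
does not require associativity.
\end{lem}
\begin{pf}
Let $P,Q$ be compatible. If $x\prec_P y\prec_Q z$, then $y\preceq_P z$, so
$x\prec_P z$ by transitivity or modularity. The same holds with $P$ and $Q$
exchanged, so $P\cup Q$ is transitive. Groundedness now gives
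$PQ\subseteq P\cup Q$, and the Pareto condition gives the reverse inclusion. A
state compatible with both $P$ and $Q$ is compatible with $P\cup Q$, so the
general case follows by induction.
\end{pf}

In particular, $PP=P$ and $O$ is an identity. For $A\subseteq\W$, let
$e_A=A\times A^c$, the state $A\s A^c$. Call $A$ a \emph{cut} of $P$ if it is
the union of an initial segment of the blocks of $P$. We shall use the
following consequences of the lemma freely.
\begin{itemize}
\item If $A\subseteq B$, then $e_Ae_B=e_Be_A=e_A\cup e_B$.
\item If $A$ is a cut of $P$, then $e_AP=Pe_A=P$.
\item A conflict-free state is the product of the states $e_A$ over its cuts
$A$. This holds for $\circ$ as well as for $*$.
\end{itemize}

\begin{lem}\label{lem-types}
Let $A,B$ be incomparable under inclusion. Put $I=A\cap B$,
$X=A\setminus B$, $Y=B\setminus A$ and $N=(A\cup B)^c$. Then $e_Ae_B$ is one of
\[
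I\s X\s Y\s N,\qquad I\s Y\s X\s N,\qquad I\s[XY]\s N.
\]
\end{lem}
\begin{pf}
Let $R=e_Ae_B$. By the Pareto condition, each of $I,X,Y,N$ lies inside a block
of $R$, and $R$ contains $I\times I^c$ and $N^c\times N$. No input opinion ends
in $I$ or starts in $N$, so no opinion of $R$ does. Thus $I$ and $N$, when
non-empty, are unmarked blocks, the first and the last.

The input opinions are those of $I\s X\s Y\s N$ together with $Y\times X$. If
the block of $X$ is strictly before that of $Y$, no opinion in $Y\times X$ is
kept, and groundedness gives $R=I\s X\s Y\s N$. The reverse order is symmetric.
If $XY$ is an unmarked block, then $e_AR$ contains $X\times Y$ by the Pareto
condition, while $R$ does not. This contradicts $e_AR=e_Ae_Ae_B=R$.
\end{pf}

In these three cases we call the pair $(A,B)$ \emph{left}, \emph{right} and
\emph{conflicting}, respectively. We keep the letters $I,X,Y,N$ for the four
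parts of a pair.

Given a partition of $\W$ into non-empty sets $E,F,G$, its \emph{hexagon} is
the sequence
\[
(A_0,\dots,A_5)=(E,\ E\cup F,\ F,\ F\cup G,\ G,\ G\cup E),
\]
indexed modulo $6$. Put $r_i=e_{A_i}$ and $t_i=r_ir_{i+3}$. Consecutive sets are
nested, so $r_i$ commutes with $r_{i\pm1}$. Since $A_{i+3}=A_i^c$,
Lemma~\ref{lem-types} gives $t_i\in\{r_i,r_{i+3},\top\}$. Each $A_i$ is the
union or the intersection of its two neighbors, so the same lemma gives:
\begin{equation}\label{eq-cut}
r_{i+1}r_{i-1}\text{ and }r_{i-1}r_{i+1}\text{ have $A_i$ as a cut and have an
unmarked world.}
\end{equation}
Hence $r_ir_{i\pm2}=r_ir_{i\pm1}r_{i\pm2}$. It follows that
\[
r_{i\pm1}t_i=r_ir_{i\pm1}r_{i\pm3}=r_ir_{i\pm1}r_{i\pm2}r_{i\pm3}
=r_ir_{i\pm2}r_{i\pm3},
\]
and therefore
\begin{equation}\label{eq-hex}
r_{i\pm1}\,t_i=t_i\,r_{i\pm2}.
\end{equation}
Note also that an incomparable pair with exactly one of $I,N$ empty is
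$(A_0,A_2)$ or $(A_1,A_3)$ in some hexagon.

\begin{lem}\label{lem-uniform}
The pairs $(A,A^c)$, for $\emptyset\ne A\ne\W$, are all left, all right, or all
conflicting.
\end{lem}
\begin{pf}
Suppose $t_i=r_i$ in some hexagon. By~\eqref{eq-hex},
$r_ir_{i-2}=r_ir_{i-1}$. Apply~\eqref{eq-hex} at $i+1$ and use
$r_{i+4}=r_{i-2}$:
\[
t_{i+1}r_{i-1}=r_it_{i+1}=r_{i+1}r_ir_{i-2}=r_{i+1}r_ir_{i-1}=r_{i+1}r_{i-1}.
\]
If $t_{i+1}=\top$, every world is marked on the left side, contrary
to~\eqref{eq-cut}. If $t_{i+1}=r_{i-2}$, the left side is
$r_{i-2}\cup r_{i-1}$. Its only cuts other than $\emptyset$ and $\W$ are
$A_{i-2}$ and $A_{i-1}$, again contrary to~\eqref{eq-cut}. So
$t_{i+1}=r_{i+1}$.

Thus, if $(A,A^c)$ is left for one set of a hexagon, it is left for all six.
Any two strictly nested, non-empty, proper subsets of $\W$ lie in a common
hexagon. Such inclusions connect all non-empty proper subsets, because each
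contains a singleton, and two singletons lie in a two-element set, which is
proper since $n\ge3$. So if one complementary pair is left, all are. Applying
this to the opposite operator gives the same for right pairs.
\end{pf}

\begin{lem}\label{lem-left}
If all complementary pairs are left, then $PQ=P\circ Q$ for all $P,Q\in\T$.
\end{lem}
\begin{pf}
By~\eqref{eq-hex}, $r_ir_{i+2}=r_ir_{i+1}$ in every hexagon. So every
incomparable pair with $I$ or $N$ empty is left. Now let $(A,B)$ have $I$ and
$N$ non-empty. The disjoint pairs $(I,Y)$ and $(A,Y)$ are left, so
\[
e_Ie_Y=I\s Y\s XN=e_Ie_B,\qquad e_Ae_Y=IX\s Y\s N.
\]
Since $I$ is a cut of $e_Ae_B$,
\[
e_Ae_B=e_Ae_Be_I=e_Ae_Ie_B=e_Ae_Ie_Y=e_Ie_Ae_Y=I\s X\s Y\s N.
\]
Together with the nested case, this proves $e_Ae_B=e_A\circ e_B$ for all $A,B$.
In particular, $A$ is a cut of $e_Ae_B$, so $e_Ae_B=e_Ae_Be_A$.

Let $Q\in\T$ have cuts $B_1,\dots,B_m$. Inserting copies of $e_A$ gives
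\[
e_AQ=e_Ae_{B_1}\cdots e_{B_m}=(e_Ae_{B_1})\cdots(e_Ae_{B_m}).
\]
The factors on the right have union $e_A\circ Q$. This state is conflict-free,
so they are pairwise compatible, and $e_AQ=e_A\circ Q$. Finally, write $P\in\T$
as a product of states $e_A$, multiply them onto $Q$ one at a time, and use the
associativity of $\circ$.
\end{pf}

This gives case (1), and applied to the opposite operator it gives case (2).
\emph{From now on, all complementary pairs are conflicting.} Then
$\top\in\D$, so $\D=\B$. The opposite operator satisfies this assumption too.

\begin{lem}\label{lem-conf}
Every incomparable pair is conflicting.
\end{lem}
\begin{pf}
If $(A,B)$ is right, then $(B,A)$ is left for the opposite operator. So it is
enough to show that no pair is left.

Suppose $(A_i,A_{i+2})$ is left in a hexagon, that is, $r_ir_{i+2}=r_ir_{i+1}$.
Multiplying on the right by $r_{i+5}=r_{i-1}$ gives
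\[
r_i\top=r_{i+1}r_ir_{i-1}=r_{i+1}r_{i-1}.
\]
Every world is marked on the left side, contrary to~\eqref{eq-cut}. Hence all
pairs with $I$ or $N$ empty are conflicting.

Suppose $(A,B)$ is left, with $I$ and $N$ non-empty. The disjoint pair $(B,X)$
is conflicting, so the worlds of $Y$ are marked in $e_A(e_Be_X)$. But
groundedness gives
\[
(e_Ae_B)e_X\subseteq (I\s X\s Y\s N)\vee e_X=[IX]\s Y\s N,
\]
where they are unmarked. This is a contradiction.
\end{pf}

For $I\subseteq J\subseteq\W$, define the \emph{rectangle}
\[
g(I,J)=J\times I^c=I\s[J\setminus I]\s J^c.
\]
Thus $e_A=g(A,A)$, and Lemma~\ref{lem-conf} says that
\begin{equation}\label{eq-rect}
e_Ae_B=g(A\cap B,A\cup B)\quad\text{for incomparable }A,B.
\end{equation}

\begin{lem}\label{lem-absorb}
Let $g=g(I,J)$ and $h=g(I_0,J_0)$, where
$I_0\subseteq I\subseteq J\subseteq J_0$. Then $gh=hg=h$.
\end{lem}
\begin{pf}
By passing to the opposite operator, it suffices to prove $gh=h$.

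First let $g=e_A$. If $A$ is $I_0$ or $J_0$, it is a cut of $h$. Otherwise
$h=e_Ae_{A'}$ by~\eqref{eq-rect}, where $A'=I_0\cup(J_0\setminus A)$, and so
$e_Ah=h$. Next, if $|J\setminus I|\ge2$, then by~\eqref{eq-rect} $g$ is a
product of two states $e_A$ with $I\subseteq A\subseteq J$, and the first case
applies twice.

There remains the case $J\setminus I=\{x\}$. Put $U=I\setminus I_0$,
$V=J_0\setminus J$ and $M=U\cup\{x\}\cup V$. If $U=V=\emptyset$, then $g=h$ and
we are done. Otherwise, let $F$ be the first and $L$ the last non-empty set in
the list $U,\{x\},V$. These are different sets.

Let $R=gh$. Since $g\subseteq h$, groundedness gives $R\subseteq h$. By the
Pareto condition, $R$ contains every pair $(p,q)\in h$ with $p\preceq_g q$.
These are all the pairs of $h$ except those inside $M$ that run backward in the
list $U,\{x\},V$. In particular, all of $M$ is marked in $R$. By transitivity,
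$R=h$ will follow once we find in $R$ one pair from $L\times F$.

Put $A=I_0\cup F$ and $A'=J_0\setminus F$. The set $A$ is $I$ or $J$, so it is a
cut of $g$. By~\eqref{eq-rect},
\[
R=ge_Ae_{A'}=ge_{A'}.
\]
Apply groundedness to this last product. Each world of $M$, being marked, lies
on a cycle of opinions from $R\cap(g\cup e_{A'})$. The cycle stays in $M$,
because $R\subseteq h$. Inside $M$, the opinions of $e_{A'}$ are
$(M\setminus F)\times F$.

If $V\ne\emptyset$, then $L=V$. No opinion of $g$ starts in $V$, so a cycle
through a world of $V$ leaves it by a pair in $V\times F$. If $V=\emptyset$,
then $F=U$ and $L=\{x\}$. No opinion of $g$ ends in $U$, so a cycle through a
world of $U$ enters it by a pair in $\{x\}\times U$. Either way $R$ meets
$L\times F$.
\end{pf}

Call $g(I,J)$ and $g(I',J')$ \emph{separated} if $J\subseteq I'$ or
$J'\subseteq I$. Separated rectangles are compatible. For if $J\subseteq I'$,
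every opinion of the first starts in the first block of the second, and every
opinion of the second ends in the last block of the first.

\begin{lem}\label{lem-merge}
If $g=g(I,J)$ and $g'=g(I',J')$ are not separated, then
$gg'=g\vee g'=g(I\cap I',J\cup J')$.
\end{lem}
\begin{pf}
Put $I_0=I\cap I'$, $J_0=J\cup J'$ and $h=g(I_0,J_0)$. The sets $J'\setminus I$
and $J\setminus I'$ are non-empty. Paths through them show that $g\vee g'$
contains $J\times(I')^c$ and $J'\times I^c$. Hence $g\vee g'=h$.

Let $M=J_0\setminus I_0=(J\setminus I')\cup(J'\setminus I)$. If $M$ is a
singleton, its element lies in $J$ and $J'$ and in neither $I$ nor $I'$, so
$g=g'=h$. Otherwise, partition $M$ into non-empty sets
$X\subseteq J\setminus I'$ and $Y\subseteq J'\setminus I$. Put $A=I_0\cup X$ and
$A'=I_0\cup Y$. Then $I\subseteq A\subseteq J$, since $I\setminus I_0$ is a
subset of $M$ disjoint from $Y$. Likewise $I'\subseteq A'\subseteq J'$. By
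Lemma~\ref{lem-absorb} and~\eqref{eq-rect},
\[
gg'=(ge_A)(e_{A'}g')=ghg'=h.
\]
\end{pf}

Let $P\in\B$ have cuts $\emptyset=C_0\subset\dots\subset C_m=\W$. Then $P$ is the
union of the rectangles $e_{C_i}$ and of the rectangles $g(C_{i-1},C_i)$ for its
marked blocks. These are pairwise separated, so $P$ is also their product.
Hence, for any $P,Q\in\B$, the state $PQ$ is a product of rectangles whose
union is $P\cup Q$.

By Lemmas~\ref{lem-compat} and~\ref{lem-merge}, all rectangles commute. As long
as two factors are not separated, replace them by their join, which is one
rectangle. This changes neither the product nor the transitive closure of the
union of the factors. The process ends with pairwise compatible factors. Their
product is their union, which is therefore transitive and equal to $P\vee Q$.
This is case (3).

The three cases are exclusive, since they give different values to
$e_Ae_{A^c}$ for $\emptyset\ne A\ne\W$.\hfill\rule{2mm}{2mm}

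\begin{prop}
Let $n\ge3$ and $|\Src|\ge3$. There is no pedigree-free scheme on $\T$. The
only one on $\B$ is the transitive closure of the union.
\end{prop}
\begin{pf}
The stated scheme is Paretian and grounded, and it is pedigree-free with every
$*_{S,T}$ equal to $\vee$.

Conversely, take a pedigree-free scheme on $\D$. If all sources in $S$ report
$P$, then $f_S$ returns $P$, by the two conditions of
Definition~\ref{def-axioms}. So $P*_{S,T}Q$ is the value of $f_{S\cup T}$ when
all of $S$ report $P$ and all of $T$ report $Q$. It follows that $*_{S,T}$ is
Paretian and grounded, and that
\begin{equation}\label{eq-swap}
P*_{S,T}Q=Q*_{T,S}P.
\end{equation}
By Lemma~\ref{lem-compat}, $O$ is an identity for each of these operators. For
disjoint non-empty $S,T,V$, computing $f_{S\cup T\cup V}$ in two ways gives
\[
(P*_{S,T}Q)*_{S\cup T,V}R=P*_{S,T\cup V}(Q*_{T,V}R).
\]
Setting $R$, $Q$ and $P$ equal to $O$ in turn shows that the four operators in
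this equation coincide. The common operator is therefore associative.
Exchanging $T$ and $V$ shows that $*_{V,T}$ also equals $*_{S,T\cup V}$. So the
common operator is commutative by~\eqref{eq-swap}. By
Proposition~\ref{prop-main}, $\D=\B$ and the operator is $\vee$.

Since $|\Src|\ge3$, every pair of disjoint non-empty sets of sources occurs as
a subscript in such an equation. The formula for $f_S$ follows by induction on
$|S|$.
\end{pf}

\begin{prop}
For $n\ge4$, no operator on $\T$ is weakly Paretian, neutral, commutative and
associative. For $n=3$ such an operator exists.
\end{prop}

\noindent\textbf{Proof:}
Consider an operator with the four properties, again written as a product. The
state $PP$ contains $P$. By neutrality it is fixed by every transposition inside
a block of $P$. Hence $PP=P$. The relation $P\le Q$ defined by $PQ=Q$ is thus a
partial order, and products are least upper bounds. Permutations $\sigma$ of
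$\W$ preserve this order. As they have finite order,
\begin{equation}\label{eq-orbit}
P\le\sigma P\quad\text{implies}\quad P=\sigma P.
\end{equation}
The only conflict-free state fixed by all permutations is $O$. So $O$ is the
greatest element, and it is also the product of all permuted copies of any one
state.

Write $\last(P)$ for the last block of $P$. For $\emptyset\ne Z\ne\W$, the
states with last block $Z$ are closed under the product, by the weak Pareto
principle and neutrality. Deleting $Z$ from them gives an operator over $Z^c$
with the same four properties. So it suffices to refute the case $n=4$.

For $x\ne y$, let $m_{xy}$ be the product of all states containing $(x,y)$. It
contains $(x,y)$ itself.

\begin{lem}\label{lem-m}
If $n\ge3$, then either $m_{xy}=x\s\{x\}^c$ for all $x\ne y$, or
$m_{xy}=\{y\}^c\s y$ for all $x\ne y$.
\end{lem}
\begin{pf}
If $m_{xy}$ contains $(u,v)$, then $m_{xy}\le m_{uv}$, and so $m_{xy}=m_{uv}$
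by~\eqref{eq-orbit}. For a third world $z$, modularity thus gives
$m_{xy}=m_{xz}$ or $m_{xy}=m_{zy}$. In the first case, neutrality gives the same
equation for all distinct $x,y,z$. Then $m_{xy}$ is fixed by every permutation
fixing $x$, so it is $x\s\{x\}^c$. The second case is symmetric.
\end{pf}

\begin{lem}\label{lem-last}
In the first case of Lemma~\ref{lem-m}, $\last(PQ)=\last(P)\cup\last(Q)$ for all
$P,Q$.
\end{lem}
\begin{pf}
Write $m_x=x\s\{x\}^c$. We claim that $P\le m_x$ iff $x\notin\last(P)$. If
$x\notin\last(P)$, then $P$ contains some $(x,y)$, so $P\le m_{xy}=m_x$. Now
suppose that $P\le m_x$ and $x\in\last(P)$. By neutrality $P\le m_y$ for every
$y\in\last(P)$, and hence for every $y\in\W$. Then every permuted copy of $P$ is
below $m_x$, and so is their product $O$. This is impossible, since $O$ is
greatest and $m_x\ne O$.

The lemma follows, because $PQ\le m_x$ iff $P\le m_x$ and $Q\le m_x$.
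\end{pf}

Let $\W=\{a,b,c,d\}$. Reversing all states preserves the four properties and
exchanges the two cases of Lemma~\ref{lem-m}. So we may assume that
Lemma~\ref{lem-last} applies.

Now apply Lemma~\ref{lem-m} to the operator over $\{a,b,c\}$ given by the states
with last block $\{d\}$. Its two cases give, respectively,
\[
b\s a\s c\s d\ \le\ a\s bc\s d
\qquad\text{or}\qquad
c\s b\s a\s d\ \le\ ac\s b\s d.
\]
Either way, there are states $P\le Q$ with last block $\{d\}$ such that
$b\prec_P a$ and $a\prec_Q b$. Let $\tau$ exchange $c$ and $d$. By
Lemma~\ref{lem-last} and the weak Pareto principle,
\[
b\s a\s cd=P\,(\tau P)\ \le\ Q\,(\tau Q)=a\s b\s cd.
\]
This contradicts~\eqref{eq-orbit}.

For $n=3$, put $PP=P$, and for $P\ne Q$ put $PQ=L^c\s L$ with
$L=\last(P)\cup\last(Q)$. This is neutral and commutative. Under either
bracketing, a product of three states that are not all equal is $L^c\s L$, where
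$L$ is the union of their last blocks. So the operator is associative. Suppose
$(x,y)\in P\cap Q$ with $P\ne Q$. Then $x\notin L$. If also $y\notin L$, both
states would be $x\s y\s z$, where $z$ is the third world. Hence $y\in L$ and
$(x,y)\in PQ$.\hfill\rule{2mm}{2mm}

\begin{prop}
For $n\ge5$ and $k\ge n$,
\[
\min\Big\{\frac{n^2}{4}-O(n\log n),\ (n-1)\log\frac kn\Big\}
\le b(n,k)\le
\min\Big\{\frac{n^2}{4}+O(n\log n),\ n\log (nk)\Big\},
\]
and $b(n,k)=\Theta(\min\{n^2,n\log k\})$.
\end{prop}

\noindent\textbf{Proof:}
We use two published facts. The number of partial orders on $n$ labeled points
is $2^{n^2/4+O(n)}$~\cite{KR75}. For $n\ge5$, every irreducible complex
representation of the symmetric group $S_n$, other than the trivial and sign
representations, has dimension at least $n-1$ (see~\cite{Rasala77}). Passing
from a summary to a lattice, as we do below, is a device from streaming lower
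bounds~\cite{LNW14}. The notion of covering comes from the archimedean
decomposition of commutative semigroups~\cite{CP61}.

For the upper bound, use Example~\ref{ex-upper}. A Borda score is an integer
between $0$ and $k(n-1)$, so there are at most $(nk)^n$ score vectors. A
pre-order is a partition with a partial order on its classes, so there are at
most $n^n2^{n^2/4+O(n)}$ pre-orders.

For the lower bound, fix a fair rule $f$. Put $p=\lfloor n/2\rfloor$ and
$j=\lfloor p/2\rfloor+1$, and let $\U$ be the set of $j$-element subsets of
$\W$. We identify $A\in\U$ with the state $e_A$, and $\mathbb{N}^{\U}$ with the
profiles made of these states. On this set define
\[
u\equiv v\quad\text{iff}\quad f(u+w)=f(v+w)\text{ for all }w\in\mathbb{N}^{\U}.
\]
This equivalence relation is preserved by addition and, by neutrality, by
permutations of $\W$. Any summary takes different values on inequivalent
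profiles. The set
\[
\Lambda=\{u-v:u\equiv v\}
\]
is a subgroup of $\mathbb{Z}^{\U}$ invariant under permutations. So $S_n$ acts
on the quotient of $\mathbb{Q}^{\U}$ by the rational span of $\Lambda$. Let
$\bar A$ denote the image of $A\in\U$ in this quotient.

\begin{lem}\label{lem-count}
If the vectors $\bar A$ are not all equal, there are at least $(k/n)^{n-1}$
pairwise inequivalent profiles of size $k$.
\end{lem}
\begin{pf}
The span of the differences $\bar A-\bar B$ is a representation of $S_n$.
Suppose its dimension is less than $n-1$. Then every even permutation $\sigma$
acts trivially on it. With $\delta=\sigma\bar A-\bar A$, we get
$\sigma^t\bar A=\bar A+t\delta$ for all $t\ge1$. So $\delta=0$, as $\sigma$ has
finite order. The even permutations are transitive on $\U$, so all the $\bar A$
are equal, contrary to assumption.

Hence some $n$ of the vectors $\bar A$ are affinely independent. The
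$\binom{k+n-1}{n-1}\ge(k/n)^{n-1}$ profiles of size $k$ formed from the
corresponding sets have distinct images. They are therefore inequivalent.
\end{pf}

\begin{lem}\label{lem-remember}
If the vectors $\bar A$ are all equal, equivalent profiles have the same
unanimity pre-order.
\end{lem}
\begin{pf}
Say that $u$ \emph{covers} $A\in\U$ if $tu\equiv A+w$ for some $t\ge1$ and
$w\in\mathbb{N}^{\U}$. The set $\cov(u)$ of sets covered by $u$ contains the
support $\supp(u)$ and depends only on the class of $u$. If
$\supp(u)\subseteq\supp(v)$, then $u$ is a sub-multiset of a multiple of $v$, so
$\cov(u)\subseteq\cov(v)$.

Fix $x\ne y$. Let $\U_{xy}$ consist of those $A\in\U$ for which $y\in A$ implies
$x\in A$; equivalently, $x\preceq y$ in $e_A$. Let $z$ be the sum of the members
of $\U_{xy}$, and $z'$ the sum of the members of $\U_{yx}$. We claim that
$\cov(z)=\U_{xy}$.

Suppose not. The permutations fixing $x$ and $y$ fix $z$ and are transitive on
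$\U\setminus\U_{xy}$. So $\cov(z)=\U$, and by symmetry $\cov(z')=\U$. The
profiles $z$ and $z'$ have the same size, and hence the same image in the
quotient. Thus $t(z-z')=u_0-v_0$ for some $t\ge1$ and some $u_0\equiv v_0$. This
gives
\[
tz+v_0=tz'+u_0\equiv tz'+v_0.
\]
By iteration,
\begin{equation}\label{eq-cancel}
mz+v_0\equiv mz'+v_0\quad\text{for every positive multiple $m$ of $t$.}
\end{equation}
Since $z$ and $z'$ cover all of $\U$, for a large enough such $m$ there are
$w,w'$ with $mz\equiv v_0+w$ and $mz'\equiv v_0+w'$. Adding $w$ to both sides
of~\eqref{eq-cancel}, and separately $w'$, gives
\[
2mz\equiv mz+mz'\equiv 2mz'.
\]
But some member of $\U_{xy}$ contains $x$ and not $y$, because $1\le j\le n-1$.
So by fairness $f(2mz)$ contains $(x,y)$ and not $(y,x)$, while the reverse
holds for $f(2mz')$. This contradiction proves the claim.

Consequently, $x\preceq_u y$ iff $\supp(u)\subseteq\U_{xy}$ iff
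$\cov(u)\subseteq\U_{xy}$. The last condition depends only on the class of $u$.
\end{pf}

To count classes in the case of Lemma~\ref{lem-remember}, fix $X\subseteq\W$
with $|X|=p$. For each $y\notin X$, choose a set $D_y\subseteq X$ of size $j-1$,
and form the profile
\[
u=\sum_{y\notin X}\big(D_y\cup\{y\}\big).
\]
It has $n-p\le k$ members. For $x\in X$ and $y\notin X$, we have $x\preceq_u y$
iff $x\in D_y$. So different choices give inequivalent profiles, and their
number is
\[
\binom{p}{\lfloor p/2\rfloor}^{n-p}\ \ge\ \Big(\frac{2^p}{p+1}\Big)^{n-p}
=2^{\,n^2/4-O(n\log n)}.
\]
With Lemma~\ref{lem-count}, this proves the displayed lower bound.

Finally, a fair rule gives different outputs on the $n!$ profiles that consist
of one linear order, so $b(n,k)\ge\log n!$. For $n\le k\le n^2$ this is
$\Omega(n\log k)$. For $k>n^2$ we have $\log(k/n)\ge\frac12\log k$, and the two
counts above give $\Omega(\min\{n^2,n\log k\})$. The upper bound has the same
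order, since $\log(nk)\le2\log k$.\hfill\rule{2mm}{2mm}

\section{Notation key}

\noindent
$\W$, $n$: the set of worlds and its size\\
$\B$, $\T$: all belief states, conflict-free belief states\\
$\D$: either $\T$ or $\B$\\
$\prec_P$, $\sim_P$, $\preceq_P$: opinion, agnosticism, and their union in $P$\\
$O$, $\top$: the empty relation, the full relation\\
$X\s[Y]\s Z$: the state with blocks $X,Y,Z$ and a conflict on $Y$\\
$\circ$, $\vee$: refinement, join\\
$e_A$: the state $A\s A^c$\\
$g(I,J)$: the rectangle $J\times I^c$\\
$\Src$: the set of sources\\
$\preceq_u$: the unanimity pre-order of a profile $u$\\
$b(n,k)$: the least size, for $k$ sources, of a summary for a fair rule

\end{document}
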